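# Limit theorems and localization for the leading coordinate of omnibus embeddings with decaying weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study omnibus matrices, symmetric or directed, whose block weights decay with the time lag. The $m$ graphs are conditionally independent random dot product graphs on $n$ vertices with common latent positions. Time is periodic, the edge probabilities have a common order, and the expected degree has order $D\gg\log(mn)$. We show that one Green's function quantity $g$, computed from the weights, governs the leading coordinate of the embedding. This coordinate is uniformly consistent and obeys the usual central limit theorem if and only if $g=o(n)$. It remains uniformly consistent and normal, with a new variance, when $g\log(mn)=o(nD)$, and uniform consistency requires $g=o(nD)$. No eigengap is assumed. For weights of order $|k-l|^{-\beta}$ the critical exponent is $\beta=3/2$: under faster decay, a polynomially long series localizes on a vanishing fraction of its graphs. For dense graphs and symmetric short-range weights the transition occurs at $m\asymp n^{2/3}$, where the limit is the ground state of a Schrödinger operator with white noise potential.

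**Contents.** 1 Introduction · 2 Mathematical Background · 3 Previous work · 4 Present work · 5 Proofs · 6 Future work

## 1 Introduction

A joint embedding places several networks in one Euclidean space, where they can be compared without estimating a rotation for each. The omnibus embedding of Levin et al. [2] uses the leading singular vectors of a block matrix whose $(k,l)$ block averages the $k$-th and $l$-th adjacency matrices. For time series, Pantazis [1] proposed that the coupling between two graphs should decay with their lag, and asked for limit theorems when the matrix is not symmetric. In his constructions and in later ones [3, 4], the proportions inside a block vary, but all blocks have the same total weight. This preserves the large eigengap on which the proofs rely.

We determine how fast the block weights themselves may decay. Under any fixed summable decay, the eigengap closes as the series grows. The higher coordinates of the embedding then become temporal harmonics of the first (Proposition 1), so the question concerns the leading coordinate. This coordinate is the eigenvector centrality, and it is the whole embedding when the latent dimension is one.

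It can survive long after the noise has overwhelmed the gap. For weights proportional to $(1+|k-l|)^{-\beta}$ with $1<\beta\le3/2$, the usual central limit theorem (CLT) holds whenever $\log(mn)=o(D)$. For $\beta>3/2$, $\beta\ne3$, put $\nu=\min(2\beta-3,3)$. There are then three phases.

| Length of the series | Leading coordinate |
|---|---|
| $m^\nu\ll n$ | The usual CLT holds. |
| $n\ll m^\nu\ll nD/\log n$ | A slower CLT holds, and the errors of different vertices become perfectly correlated. |
| $m^\nu\gg nD$ | Almost every graph is embedded near the origin. |

These statements assume conditionally independent graphs with common latent positions, edge probabilities of a common order, periodic time, and $D\gg\log(mn)$. They follow from theorems for general weights. The main tool is an entrywise bound for Perron vectors that needs no eigengap. It also applies to supra-adjacency matrices and to the Anderson model.

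Section 2 describes the model and Section 3 reviews earlier results. Section 4 states our theorems, Section 5 proves them, and Section 6 lists what remains open.

## 2 Mathematical Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $B^+$ for the pseudoinverse. Times belong to $\mathbb Z_m$, $m\ge2$, and $|h|$ is the circular distance from $h$ to $0$. An even function $K$ on $\mathbb Z_m$ is identified with the matrix $[K(l-k)]$, whose eigenvalues are $\hat K(j)=\sum_hK(h)e^{2\pi\mathrm ijh/m}$. Positive constants $c,C$ may change from line to line.

### 2.1 Joint Random Dot Product Graph model (JRDPG)

**Definition 2.1.** Let $F$ be a distribution on $\mathbb R^d$ with $c_0\le y^Tz\le1-c_0$ for all $y,z$ in its support, where $c_0>0$. Let $X$ have i.i.d. rows $X_1,\dots,X_n\sim F$, and let $\rho\in(0,1]$. Put $P_{ij}=\rho X_i^TX_j$ for $i\neq j$, and $P_{ii}=0$. Given $X$, the symmetric hollow matrices $A^{(q)}$, $q\in\mathbb Z_m$, have mutually independent entries $A^{(q)}_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$.

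Write $E^{(q)}=A^{(q)}-P$ and $D=n\rho$. In asymptotic statements $n\to\infty$, $F$ is fixed, everything else may depend on $n$, and we always assume
$$D/\log(mn)\to\infty .$$
We assume that $\Delta=\mathbb E[X_1X_1^T]$ is invertible, with eigenvalues $\delta_1\ge\dots\ge\delta_d$. The first is simple by the Perron–Frobenius theorem. Let $Y_i>0$ be the coordinate of $X_i$ along its eigenvector.

### 2.2 Adjacency Spectral Embedding

**Definition 2.2.** The columns of $\mathrm{ASE}(M,d)$ are the top $d$ unit left singular vectors of $M$, each multiplied by the square root of its singular value. For a nonnegative matrix we take the first column to be nonnegative and call it the *leading coordinate*.

Our target is $x\in\mathbb R^n$, the leading coordinate of $\rho XX^T$.

### 2.3 Inequalities

Let $f$ be a function of independent variables $\xi=(\xi_e)$. Let $\nabla_ef$ be $f(\xi)$ minus its value after $\xi_e$ is resampled, and let $\mathbb E'$ average over the resampling. Put
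$$\mathcal V(f)=\sum_e\mathbb E'(\nabla_ef)^2,\qquad \mathcal V_+(f)=\sum_e\mathbb E'(\nabla_ef)_+^2 .$$

- **(T1)** The Efron–Stein inequality is $\operatorname{Var}f\le\frac12\mathbb E\mathcal V(f)$. If $\mathcal V_+(f)\le s$ everywhere, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/4s}$ [18].
- **(T2)** Suppose $D\ge\log(2mn)$ and $y$ is a fixed vector with bounded entries. With probability at least $1-(2mn)^{-10}$, all the $\|E^{(q)}\|$ and $\|E^{(q)}y\|_\infty$ are at most $C\sqrt{D\log(mn)}$. This follows from the scalar and matrix Bernstein inequalities [19].
- **(T3)** A nonnegative convex 1-Lipschitz function of independent $[0,1]$-valued variables differs from its root mean square by more than $t$ with probability at most $Ce^{-ct^2}$ [20].
- **(T4)** For nonnegative $s_j$, we have $\sum_{j,j'\ge1}s_js_{j'}/\max(j,j')\le4\sum_js_j^2$. This is a form of Hardy's inequality [21].

## 3 Previous work

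### 3.1 CLTs for omnibus embeddings

For fixed $m$ and $\rho=1$, Levin et al. [2] prove a row-wise CLT for the classical omnibus embedding. Its leading coordinate has asymptotic variance $\frac{m+3}{4m}\Sigma(X_i)/n$, where
$$\Sigma(y)=\delta_1^{-2}\,\mathbb E\big[y^TX_1(1-\rho\,y^TX_1)Y_1^2\big].$$
The theorem is extended to dampened weights in [1], and to general symmetric convex weights and correlated graphs in [3]. The weights are optimized in [4], and heterogeneous graphs are treated in [5]. These results, like the general entrywise bounds of [6, 7], need the noise to be small compared with an eigengap.

Matrices with temporally local coupling appear in the centrality measures of Taylor et al. [8], who observed localization on one layer under weak coupling. They also appear in the threshold-optimal spectral method of Yang, Sen and Lu [9], which is analyzed for a fixed number of views.

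### 3.2 Random operators

Using renormalization arguments and numerics, Rodríguez et al. [10] predicted that the Anderson model on a line with hopping $|k-l|^{-\beta}$ has extended band-edge states when $1<\beta<3/2$. The exponent $3/2$ is theirs. Biskup, Fukushima and König [11] prove eigenvalue CLTs for lattice Anderson models in which the disorder is of the order of the gap. The operator in our Theorem 4 is studied in [12], and we reach it by the variational method of [13].

Our proofs borrow three further ideas. Bounding fluctuations through Green's functions is standard in stochastic homogenization [14]. The truncation in Lemma 1 is Stampacchia's [15]. Theorem 3 is proved by an Imry–Ma argument [16], made rigorous with a coupling in the spirit of [17].

## 4 Present work

### 4.1 CLT for a decayed omnibus embedding

**Definition 4.1 (Decayed omnibus matrix).** Let $K$ be an even probability distribution on $\mathbb Z_m$, and let $\vartheta:\mathbb Z_m\to[0,1]$. The $(k,l)$ block of $M$ is
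$$M^{(k,l)}=mK(l-k)\Big[\vartheta(l-k)A^{(k)}+\big(1-\vartheta(l-k)\big)A^{(l)}\Big].$$
The share of $A^{(k+h)}$ in block row $k$ is $p(h)=K(h)(1-\vartheta(h))$ for $h\ne0$, and $p(0)=1-\sum_{h\neq0}p(h)$. We require $p(0)\ge\frac12$, and $-\frac12\le\hat K(j)<1$ for $j\ne0$.

The condition on $\hat K$ holds whenever $K$ is nonincreasing in $|h|$ and $K(1)>0$. Indeed, such a $K$ is a mixture of uniform laws on symmetric arcs, and normalized Dirichlet kernels exceed $-\frac12$.

The classical omnibus matrix has $K\equiv1/m$ and $\vartheta\equiv\frac12$. The periodic version of the directed matrix proposed in [1] has $K\equiv1/m$ and $\vartheta(h)=|h|/(|h|+1)$.

Let $\hat x^{(k)}\in\mathbb R^n$ be the $k$-th block of the leading coordinate of $M$. We call $\hat x$ *uniformly consistent* if $\max_{k,i}|\hat x_i^{(k)}/x_i-1|\to0$ in probability. Define
$$G=(I-K)^+,\qquad g=(G^2)_{00}=\frac1m\sum_{j\ne0}\frac1{(1-\hat K(j))^2},\qquad \varepsilon^2=\frac1D+\frac g{nD}.$$

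**Theorem 1 (Consistency without an eigengap).** *There are $c,C$, depending only on $c_0$, such that if $\varepsilon^2\log(mn)\le c$, then with probability at least $1-(mn)^{-2}$,*
$$\max_{k,i}\big|\hat x^{(k)}_i/x_i-1\big|\le C\varepsilon\sqrt{\log(mn)} .$$

The next theorem shows that this condition is necessary up to the logarithm, and that uniform consistency always implies normality. Put $\sigma^2=2\delta_1^{-2}\mathbb E[Y_1^2\Sigma(X_1)]$.

**Theorem 2 (CLT and converse).** *Suppose $\hat x$ is uniformly consistent. Then $g=o(nD)$, and for each fixed $i$ and any $k=k_n$,*
$$\hat x_i^{(k)}-x_i=\sum_qp(q-k)\frac{(E^{(q)}x)_i}{\|x\|^2}+x_i\sum_qG_{kq}\frac{x^TE^{(q)}x}{\|x\|^4}+o_P\Big(\frac{\sqrt{n+g}}n\Big).\tag{1}$$
*Given $X$, any fixed number of these errors, multiplied by $n/\sqrt{n+g}$, are asymptotically jointly normal. Up to $o_P((n+g)/n^2)$, the covariance of the linear terms at $(k,i)$ and $(l,j)$ is*
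$$\mathbf 1_{i=j}\frac{\Sigma(X_i)}n\sum_qp(q-k)p(q-l)+\frac{\sigma^2Y_iY_j}{n^2}(G^2)_{kl}.\tag{2}$$
*In particular,*
$$\frac{\hat x^{(k)}_i-x_i}{\sqrt{\|p\|^2\Sigma(X_i)/n+\sigma^2Y_i^2\,g/n^2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

For the classical matrix $\|p\|^2=(m+3)/4m$, in agreement with [2]. By the *usual CLT* we mean the last display with the term in $g$ omitted. Theorems 1 and 2 give an exact criterion for it.

**Corollary 1.** *The leading coordinate is uniformly consistent and obeys the usual CLT if and only if $g=o(n)$.*

### 4.2 Localization and the critical limit

**Theorem 3 (Localization).** *Let $\gamma=1-\hat K(1)$. If $m\to\infty$ and $mnD\gamma^2\to0$, then $\|\hat x^{(k)}\|/\|x\|\to0$ in probability for every $k$. A random set of $o_P(m)$ times carries a fraction $1-o_P(1)$ of $\|\hat x\|^2$.*

We can now derive the phases of Section 1. Take $K(h)\propto(1+|h|)^{-\beta}$ and $1\le j\le m/2$. Splitting $\sum_hK(h)(1-\cos(2\pi jh/m))$ at $|h|=m/2j$ gives $1-\hat K(j)\asymp(j/m)^{\min(\beta-1,2)}$ for $\beta>1$, $\beta\ne3$. Hence
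$$g\asymp1\quad(1<\beta<\tfrac32),\qquad g\asymp\log m\quad(\beta=\tfrac32),\qquad g\asymp m^\nu\asymp\frac1{m\gamma^2}\quad(\beta>\tfrac32,\ \beta\neq 3).$$
Theorems 1–3 then give the table.

When $\beta>3/2$, the sum defining $g$ is dominated by bounded frequencies, so $(G^2)_{kl}/g\to1$ if $|k-l|=o(m)$. By (2), errors at all such lags have limiting correlation one in the middle phase. Thus decay that is meant to weaken the induced dependence can make it total.

For short-range weights we can describe the transition itself. Let $B$ be a standard Brownian motion, and let $\psi_\alpha$ be the positive maximizer of
$$\alpha\sigma\int_0^1f^2\,dB-\frac{s^2}2\int_0^1(f')^2\tag{3}$$
over periodic $f\in H^1[0,1]$ with $\int f^2=1$. The first integral is defined by parts. Thus $\psi_\alpha$ is the ground state of Hill's operator $-\frac{s^2}2\partial^2-\alpha\sigma\dot B$. Its lowest eigenvalue is simple [12], so $\psi_\alpha$ is the only nonnegative maximizer.

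**Theorem 4 (Critical limit).** *Let $\rho=1$ and $\vartheta\equiv\frac12$. Let $K(h)\propto K_\infty(|h|)$, where $K_\infty$ is a fixed even distribution on $\mathbb Z$, nonincreasing in $|h|$, with variance $s^2\in(0,\infty)$. Suppose $m\to\infty$ and $m^{3/2}/n\to\alpha\in[0,\infty)$. Then there are random functions $f_n\xrightarrow{\mathcal D}\psi_\alpha$ in $C[0,1]$ such that*
$$\frac1m\sum_k\|\hat x^{(k)}-f_n(k/m)\,x\|^2=o_P(\|x\|^2).$$
*In particular, $\hat x_i^{(k)}/x_i\xrightarrow{\mathcal D}\psi_\alpha(0)$.*

We have $\psi_0\equiv1$. For $\alpha>0$, a constant is a critical point of (3) only if $B$ is linear, which has probability zero. Together with Theorems 1 and 3, this shows that for these weights $\hat x$ is consistent in relative Euclidean norm exactly when $m=o(n^{2/3})$.

### 4.3 Higher coordinates and other matrices

The higher coordinates are decided by a deterministic crossing of singular values.

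**Proposition 1.** *Let $\kappa_*=\max_{j\ne0}|\hat K(j)|$. The relation*
$$\min_{W^TW=I}\|\mathrm{ASE}(M,d)-\mathbf 1_m\otimes\sqrt\rho\,XW\|_F=o_P(\sqrt{mD})$$
*holds if $\limsup\kappa_*<\delta_d/\delta_1$, and fails if $\liminf\kappa_*>\delta_d/\delta_1$. If $m\to\infty$ and $\hat K(1)\to1$, then any fixed number of leading unit left singular vectors lie within $o_P(1)$ of $\mathbb R^m\otimes x$.*

The proof of Theorem 1 also covers two other models.

**Theorem 5.** *Let $K$ be an even irreducible probability distribution on an abelian group of order $m\ge2$, and define $g$ as above.*

*(a) (Supra-adjacency matrices.) Index the graphs by the group and let $\omega>0$. Theorem 1 holds for the Perron vector of $\bigoplus_qA^{(q)}+\omega K\otimes I_n$, normalized to squared length $m\|x\|^2$, with $\varepsilon^2=1/D+Dg/(n\omega^2)$.*

*(b) (Anderson model.) Let the $\xi_k$ be i.i.d. in $[0,1]$ and let $\theta>0$. Let $\psi$ be the Perron vector of $K+\theta\operatorname{diag}(\xi)$, with $\|\psi\|^2=m$. If $\theta^2g\log m\le c$, then $\|\psi-\mathbf 1\|_\infty\le C\theta\sqrt{g\log m}$ with probability at least $1-m^{-2}$. Here $c,C$ are universal.*

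For hopping exponent $1<\beta<3/2$, part (b) shows that the top eigenvector is flat on systems of size up to $e^{c_\beta/\theta^2}$. This is a finite-volume form, for the top eigenvector, of the prediction in [10].

## 5 Proofs

### 5.1 Set-up

We condition on $X$. Our estimates are uniform in $X$, and we may assume that $n$ is large.

Let $\lambda$ be the Perron eigenvalue of $P$, and $u>0$ its eigenvector with $\|u\|^2=n$. Then $\lambda\asymp D$ and $u_i\asymp1$. The stochastic matrix $T_{ij}=P_{ij}u_j/(\lambda u_i)$ has off-diagonal entries at least $c/n$. With $\operatorname{osc}=\max-\min$, it follows that
$$\operatorname{osc}(Ty)\le(1-c)\operatorname{osc}(y).\tag{4}$$
So the other eigenvalues of $P$ have modulus at most $(1-c)\lambda$. Also $(Px)_i=(1+O(1/n))\lambda x_i$, and applying (4) to $(x_i/u_i)$ gives
$$x_i=(1+O(1/n))\sqrt{\lambda/n}\,u_i.\tag{5}$$

Write $M^{(k,l)}=m\sum_qw^q_{kl}A^{(q)}$. Then $\sum_qw^q_{kl}=K(l-k)$ and $\sum_{k,l}w_{kl}^q=1$, and $w^q_{kl}=0$ unless $q\in\{k,l\}$. For $e=(q,\{i,j\})$ let $\xi_e=A^{(q)}_{ij}$. We work with the symmetric matrix
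$$\mathcal M=\frac1m\begin{pmatrix}0&M\\M^T&0\end{pmatrix}=\sum_e\xi_e\mathcal M_e$$
of size $N=2mn$, and allow each $\xi_e$ to range over $[0,1]$.

Let $\mathcal M_0$ be the value of $\mathcal M$ at $\mathbb E\xi$, and let $\mathcal E=\mathcal M-\mathcal M_0$. The Perron pair of $\mathcal M_0$ is $\lambda$ and $v^0=\mathbf 1_{2m}\otimes u$. Denote that of $\mathcal M$ by $\hat\lambda$ and $v$, with $\|v\|^2=N$. Then $\hat x$ is $\sqrt{\hat\lambda/n}$ times the first half of $v$. Put $V=\operatorname{diag}(v)$, $V_0=\operatorname{diag}(v^0)$, and
$$S=\frac1D\max_q\max\{\|E^{(q)}\|,\|E^{(q)}u\|_\infty\},\qquad\Phi=\max\{S,\|v-v^0\|_\infty\}.$$
Set $\Phi=\infty$ if $\mathcal M$ is reducible. Since $K$ is doubly stochastic, $|\hat\lambda-\lambda|\le\|\mathcal E\|\le DS$.

The Laplacian of a symmetric nonnegative matrix $H$ is defined by $f^T\mathcal L(H)f=\frac12\sum_{a,b}H_{ab}(f_a-f_b)^2$. The eigenvalue equation gives
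$$V(\hat\lambda-\mathcal M)V=L:=\mathcal L(V\mathcal MV).\tag{6}$$
Let $L_0=\mathcal L(V_0\mathcal M_0V_0)$, and introduce the reference Laplacian
$$L_*=D\Big(I-\begin{pmatrix}0&K\\K&0\end{pmatrix}\otimes\frac{\mathbf 1\mathbf 1^T}n\Big).$$
It has a complex orthonormal eigenbasis whose entries all have modulus $N^{-1/2}$. Its eigenvalues are $D(1\pm\hat K(j))$, together with $D$ repeated $2m(n-1)$ times. Let $s_1\ge\dots\ge s_{N-1}$ be the reciprocals of the nonzero eigenvalues, let $s_N=0$, and put
$$\Gamma^2=\frac1N\sum_js_j^2\asymp\frac{\varepsilon^2}D,\qquad\kappa=\frac1N\sum_js_j\asymp\frac1D+\frac{G_{00}}{nD}.$$
Note that $\Gamma/\sqrt N\le\kappa\le\Gamma$. We use the following properties.

- **(P1)** $v^0_a\asymp1$, and each $\mathcal M_e$ is symmetric and nonnegative, with entries summing to at most $4$.
- **(P2)** If $S\le1$, then $\sum_e(\rho+\xi_e)(\mathcal M_e\mathbf 1)_a\le CD$ for every $a$.
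- **(P3)** $L_0\succeq cL_*$, and $(1-CS)L_0\preceq\mathcal L(V_0\mathcal MV_0)\preceq(1+CS)L_0$.

Property (P1) is immediate. Property (P2) holds because $S\le1$ bounds all degrees by $CD$.

For (P3), put $r(y,z)=\min_t(\|y-t\mathbf 1\|^2+\|z-t\mathbf 1\|^2)$. Both $\sum_{i\ne j}(y_i-z_j)^2$ and $\sum_{i,j}(y_i-z_j)^2$ are of order $n\,r(y,z)$. Centering at the optimal $t$ and expanding the square gives
$$\Big|\sum_{i,j}E^{(q)}_{ij}u_iu_j(y_i-z_j)^2\Big|\le CDS\,r(y,z).$$
Apply these bounds to the $k$-th block of the first half and the $l$-th block of the second half of a vector, and sum with weights $w^q_{kl}$. This proves (P3). In particular, $\mathcal M$ is irreducible when $S$ is small.

### 5.2 Stability of Green's functions

An inequality between Laplacians does not pass to their inverse squares. The next lemma recovers the diagonal bound that we need.

**Lemma 1.** *If a graph Laplacian $L'$ satisfies $L'\succeq L_*$, then every row of $L'^+$ has squared length at most $128\,\Gamma^2$, and every entry has modulus at most $\kappa$.*

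*Proof.* The second claim follows from $0\preceq L'^+\preceq L_*^+$, because the diagonal entries of $L_*^+$ equal $\kappa$.

For the first, let $f$ be row $a$, so that $L'f=\mathbf e_a-\mathbf 1/N$. Let $\mu$ be a median of $f$, and let $t_1\ge t_2\ge\cdots$ be the positive entries of $f-\mu$. There are at most $N/2$ of them. Fix $k$ and put $\varphi=\min\{(f-\mu)_+,t_k\}$. Since $\varphi$ is a nondecreasing 1-Lipschitz function of $f$,
$$\varphi^TL_*\varphi\le\varphi^TL'\varphi\le\varphi^TL'f\le t_k.$$
Let $z$ equal $1/k$ on the $k$ largest entries of $f$, equal $-1/k$ on $k$ entries where $f\le\mu$, and vanish elsewhere. Then $z\perp\mathbf 1$ and $z^T\varphi=t_k$, so Cauchy–Schwarz gives $t_k\le z^TL_*^+z$.

In the eigenbasis of $L_*$, each squared coefficient of $z$ is at most $4/N$, and their sum is $2/k$. Therefore $t_k\le\frac4N\sum_{j\le N/k}s_j$. By (T4),
$$\sum_kt_k^2\le\frac{16}{N^2}\sum_{j,j'}\frac{N\,s_js_{j'}}{\max(j,j')}\le64\,\Gamma^2.$$
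The same argument applies to $\mu-f$. Finally, $\|f\|\le\|f-\mu\mathbf 1\|$ because $f\perp\mathbf 1$. ∎

### 5.3 The effect of one edge

Fix a sufficiently small constant $\eta>0$. Let $R=(\hat\lambda-\mathcal M)^+$ and $R_0=(\lambda-\mathcal M_0)^+$. The linear approximation to $v-v^0$ is $\ell=R_0\mathcal Ev^0$.

**Lemma 2.** *(a) If $\Phi\le3\eta$, then $(1-C\Phi)L_0\preceq L\preceq(1+C\Phi)L_0$. The rows of $R$ have length at most $C\Gamma$, its entries have modulus at most $C\kappa$, and $\|R-R_0\|_F\le C\Phi\sqrt N\,\Gamma$.*

*(b) Suppose $\kappa$ and $1/D$ are sufficiently small. At any $\xi$ with $\Phi\le2\eta$, changing one coordinate changes $\Phi$ by at most $\eta/2$. Moreover, at such a point,*
$$\mathcal V(v_a)\le C\varepsilon^2\ \text{ for all }a,\qquad\sum_a\mathcal V(v_a-\ell_a)\le C(\Phi+\kappa)^2N\varepsilon^2,$$
*for any resampling laws on $[0,1]$ with means at most $\rho$.*

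*Proof.* (a) The comparison of Laplacians follows from (P3) and $v_a/v_a^0=1+O(\Phi)$. Let $\Pi=I-vv^T/N$ and $\Pi_0=I-v^0v^{0T}/N$. By (6), $R=\Pi VL^+V\Pi$. The rows of $\Pi V$ are bounded in $\ell^1$, so Lemma 1 gives the row and entry bounds.

Next, $-C\Phi L_0^+\preceq L^+-L_0^+\preceq C\Phi L_0^+$. Whenever $-H\preceq H'\preceq H$, we have $\operatorname{tr}[(H-H')(H+H')]\ge0$, that is, $\|H'\|_F\le\|H\|_F$. The last bound follows from this, together with $\|\Pi V-\Pi_0V_0\|\le C\Phi$ and $\|L_0^+\|_F\le C\sqrt N\Gamma$.

(b) Add $t\in[-1,1]$ to $\xi_e$, and mark the new quantities with primes. Suppose for the moment that $\Phi'\le3\eta$. Then
$$\hat\lambda'-\hat\lambda=t\,\frac{v^T\mathcal M_ev'}{v^Tv'}=O(1/N).\tag{7}$$
Apply $R$ to the identity $(\hat\lambda-\mathcal M)v'=t\mathcal M_ev'-(\hat\lambda'-\hat\lambda)v'$. With $z=\Pi v'$, this gives
$$z=tR\mathcal M_ev'-(\hat\lambda'-\hat\lambda)Rz.$$
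We have $\|R\|\le\operatorname{tr}R\le CN\kappa$ and $\|\mathcal M_ev'\|_1\le C$. As $\kappa$ is small, it follows that $\|z\|\le C|t|\Gamma$. Hence each entry of $(\hat\lambda'-\hat\lambda)Rz$ is $O(|t|\Gamma^2/N)$. Since $v'=(1-\|z\|^2/N)^{1/2}v+z$, we obtain
$$v'_a-v_a=t\,(R\mathcal M_ev')_a+O(|t|\Gamma^2/N).\tag{8}$$
In particular $\|v'-v\|_\infty\le C\kappa$. Also $|S'-S|\le C/D$, so $|\Phi'-\Phi|\le\eta/2$. By continuity in $t$, the provisional assumption $\Phi'\le3\eta$ always holds.

Under resampling, $\mathbb E't^2\le\rho+\xi_e$. For any matrix $H$ and any vectors $y_e$ with $\|y_e\|_\infty\le1$, Cauchy–Schwarz, (P1) and (P2) give
$$\sum_e(\rho+\xi_e)(H\mathcal M_ey_e)_a^2\le4\sum_bH_{ab}^2\sum_e(\rho+\xi_e)(\mathcal M_e\mathbf 1)_b\le CD\sum_bH_{ab}^2.\tag{9}$$
Since $\sum_e(\rho+\xi_e)\le CND$, the remainder in (8) contributes at most $CD\Gamma^4/N\le C\kappa^2\varepsilon^2$ for each $a$. Taking $H=R$ in (9) proves the first bound.

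For the second, write
$$R\mathcal M_ev'-R_0\mathcal M_ev^0=(R-R_0)\mathcal M_ev'+R_0\mathcal M_e(v'-v^0).$$
Apply (9) to each term, sum over $a$, and use (a). ∎

### 5.4 Proof of Theorem 1

Lemma 2 applies only where $v$ is already close to $v^0$. We remove this circularity by switching on the noise continuously.

Put $\tau=\varepsilon\sqrt{\log N}$. By hypothesis $\tau$ is small, and therefore so are $\kappa$ and $(\log N)/D$.

*Concentration.* The function $\Phi$ is the maximum of the functions $\pm(v_a-v_a^0)$, $\pm(E^{(q)}u)_i/D$, and $\pm y^TE^{(q)}y/D$ with $\|y\|=1$. On $\{\Phi\le2\eta\}$, each of them has $\mathcal V\le C\varepsilon^2$. For the first family this is Lemma 2(b). For the other two, direct calculation gives $C/D$ and $2/D^2$.

A maximum decreases by no more than the function that attains it. Hence
$$\mathcal V_+(\Phi)\le C\varepsilon^2\quad\text{on }\{\Phi\le2\eta\}.\tag{10}$$
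For $f=\Phi$ or $f=\pm(v_a-v^0_a)$, define
$$Z_f=\min\{\eta,\max(f,4\Phi-3\eta)\}.$$
Then $Z_f=f$ on $\{\Phi\le\eta/2\}$, $Z_f=\eta$ on $\{\Phi\ge\eta\}$, and $Z_\Phi=\min(\eta,\Phi)$.

We claim that $\mathcal V_+(Z_f)\le C\varepsilon^2$ everywhere. On $\{\Phi\le2\eta\}$ the argument for (10) applies. If $\Phi>2\eta$, then by Lemma 2(b) no change of one coordinate makes $\Phi<\eta$, so $\mathcal V_+(Z_f)=0$. Now (T1) gives
$$\mathbb P(Z_f>\mathbb EZ_f+t)\le e^{-ct^2/\varepsilon^2}.\tag{11}$$

*Continuity argument.* For $s\in[0,1]$, replace $\xi$ by $(1-s)\mathbb E\xi+s\xi$. Inequality (11) holds for every $s$. The function $\phi(s)=\mathbb E\min(\eta,\Phi)$ is continuous, and $\phi(0)=0$. We show that
$$\phi(s)\le\eta/4\quad\Longrightarrow\quad\mathbb P(\Phi>C\tau)\le N^{-4}.\tag{12}$$
The conclusion of (12) implies $\phi(s)<\eta/4$. So $\phi$ never reaches $\eta/4$, and the conclusion holds at $s=1$. With (5) and $|\hat\lambda-\lambda|\le DS$, this proves the theorem.

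Assume $\phi(s)\le\eta/4$. By (11), $\mathbb P(\Phi>\eta/2)\le e^{-c/\varepsilon^2}\le\min(\varepsilon,N^{-10})$. Put
$$\bar v=v^0+\mathbb E\big[(v-v^0)\mathbf 1_{\Phi\le\eta/2}\big].$$
For $f=\pm(v_a-v_a^0)$, the mean $\mathbb EZ_f$ is within $\varepsilon$ of $\pm(\bar v_a-v_a^0)$. By (11) and a union bound, $\|v-\bar v\|_\infty\le C\tau$ with probability at least $1-N^{-6}$.

The law of $\mathcal M$ is invariant under time shifts. Therefore $\bar v=(\mathbf 1_m\otimes y,\mathbf 1_m\otimes z)$ for deterministic vectors $y,z$ with entries of order one. Apply (T2) to $y$, $z$ and $u$. On the resulting event $S\le C\tau$. Since $\mathcal M$ is nonnegative, the equation $\mathcal Mv=\hat\lambda v$ then yields, entrywise,
$$y/u=T(z/u)+O(\tau),\qquad z/u=T(y/u)+O(\tau).$$
By (4), both $y/u$ and $z/u$ are within $O(\tau)$ of a single constant. This constant is $1+O(\tau)$ because $\|v\|=\|v^0\|$. This proves (12). ∎

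### 5.5 Proof of Theorem 2

By (T2), $S\to0$ in probability. Uniform consistency controls the first half of $v$. The second half is obtained by applying the nonnegative matrix $M^T/(m\hat\lambda)$ to the first, so $\Phi\to0$ in probability. Passing to subsequences, we may assume that this holds conditionally on $X$, almost surely. We do not yet know that $\varepsilon$ is small.

*Step 1: $\kappa\to0$.* Suppose instead that $G_{00}\ge c\,nD$ along a subsequence. Resample each $\xi_e$ independently with a common probability, chosen so that the expected number of changed coordinates is one. Exactly one coordinate changes with probability tending to $e^{-1}$. Hence there are configurations $\xi\le\xi'$ that differ in one edge $e$, at some time $q$, and that both have $\Phi=o(1)$.

Put $b=v^T\mathcal M_ev\asymp1$. By (7), $N(\hat\lambda'-\hat\lambda)=b+o(1)$.

Let $\varphi_k=G_{kq}/G_{00}$. This function has mean zero, $|\varphi|\le1$ and $\varphi_q=1$. It also satisfies
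$$\sum_hK(h)(1-\varphi_{q+h})\le\frac1{G_{00}},\qquad\varphi^T(I-K)\varphi=\frac1{G_{00}}.$$
Regard $\varphi$ as a vector in $\mathbb R^N$ that depends only on time, and put $y=V(\mathbf 1+t\varphi)$ for fixed $t\in(0,1)$. By (6) and Lemma 2(a),
$$y^T(\hat\lambda-\mathcal M)y\le Ct^2nD/G_{00}\le Ct^2.$$
Also $y^T\mathcal M_ey=(1+t)^2b+o(1)$ and $\|y\|^2\le N(1+t^2+o(1))$. Rayleigh's principle for $\mathcal M+\mathcal M_e$ now gives
$$(1+t)^2b-Ct^2\le(1+t^2)b+o(1).$$
This is false for small $t$. So $\kappa\to0$, and Lemma 2(b) applies.

*Step 2: the linear term.* Let $\zeta_q=u^TE^{(q)}u/(n\lambda)$. These variables are i.i.d., with variance of order $1/(nD)$. Put
$$\tilde\ell_{ki}=\lambda^{-1}\sum_qp(q-k)(E^{(q)}u)_i+u_i(G\zeta)_k.$$
The two terms have variances of orders $1/D$ and $g/(nD)$. Their correlation is $O(n^{-1/2})$, because the edges at $i$ supply a fraction $O(1/n)$ of the variance of the second term. So $\mathbb E\tilde\ell_{ki}^2\asymp\varepsilon^2$.

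We claim that the first half of $\ell$ differs from $\tilde\ell$ by $o(N\varepsilon^2)$ in expected squared norm. Let $(\lambda_r,u_r)$ be the eigenpairs of $P$, with $u_r$ of unit length and $u_1=u/\sqrt n$. The component of $\mathcal Ev^0$ in $\mathbb R^{2m}\otimes u_r$ has expected squared norm at most $CmD$. For $r\ge2$, we have $R_0=\lambda^{-1}I+O(|\lambda_r|/D^2)$ on that subspace. Since $\sum_r\lambda_r^2\le D^2$, these components together give the first term of $\tilde\ell$, with total mean square error $O(m/D)$.

For $r=1$, let $p'$ be the analogue of $p$ for block columns. The first half of this component of $\ell$ is a convolution of $\zeta$, tensored with $u$. Its multiplier vanishes at frequency zero, and elsewhere equals
$$\frac{\hat p+\hat K\hat p'}{1-\hat K^2}=\frac1{1-\hat K}+O\big((1-\hat K)^{-1/2}\big).$$
Here we used $|\hat p-1|,|\hat p'-1|\le(2-2\hat K)^{1/2}$ and $\hat K\ge-\frac12$. The resulting mean square error per entry is $O(G_{00}/(nD))$. This is $o(\varepsilon^2)$, because $G_{00}\le\sqrt g\le(n+g)/\sqrt n$. The claim follows.

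Combining the claim with (9) for $H=R_0$, we get $\mathbb E\|\ell\|^2\asymp N\varepsilon^2$.

*Step 3: the fluctuation of the remainder.* Let $\chi=\chi(\Phi)$ equal $1$ for $\Phi\le\eta/2$, equal $0$ for $\Phi\ge\eta$, and be linear in between. Put $U=\chi\,(v-v^0)$. By Efron–Stein and the symmetry of resampling,
$$\mathbb E\|U-\ell-\mathbb EU\|^2\le\mathbb E\sum_e\mathbb E'\big[\|\nabla_e(U-\ell)\|^2\,\mathbf 1_{\Phi'\le\Phi}\big].$$
On $\{\Phi\le\eta/2\}$ both cutoffs equal one, and Lemma 2(b) bounds the sum by $C(\Phi+\kappa)^2N\varepsilon^2$.

The complementary event has probability $o(1)$. On it we bound the contributions of $U$ and $\ell$ separately. The difference $U'-U$ vanishes unless $\Phi\le2\eta$, in which case it equals $\chi'(v'-v)+(\chi'-\chi)(v-v^0)$. By Lemma 2(b) and (10), $U$ contributes at most $CN\varepsilon^2$. The contribution of $\ell$ is at most $C\Gamma^2\sum_e(\rho+\xi_e)$, whose $L^2$ norm is $O(N\varepsilon^2)$. Consequently
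$$\mathbb E\|U-\ell-\mathbb EU\|^2=o(N\varepsilon^2).\tag{13}$$

*Step 4: the mean of the remainder.* Let $\Pi_c$ average over time within each half. It commutes with $R_0$, and $\|R_0\Pi_c\|\le C/D$ by (4). Apply $R_0\Pi_c$ to
$$(\lambda-\mathcal M_0)(v-v^0)=\mathcal Ev-(\hat\lambda-\lambda)v.$$
The component of $v-v^0$ along $v^0$ has length $\|v-v^0\|^2/(2\sqrt N)\le\Phi\|v-v^0\|$. We obtain
$$\|\Pi_c(v-v^0-\ell)\|\le C\Phi\|v-v^0\|.$$
Shift invariance gives $\mathbb EU=\Pi_c\mathbb EU$, and $\mathbb E\ell=0$. Hence
$$\|\mathbb EU\|\le\mathbb E\big[(1-\chi)\|\ell\|\big]+C\,\mathbb E\big[\min(\Phi,\eta)\|U\|\big]=o\big(\sqrt N\varepsilon\big)+o\big((\mathbb E\|U\|^2)^{1/2}\big).$$
Together with (13), this gives $\mathbb E\|U-\ell\|^2=o(N\varepsilon^2)$.

*Step 5: conclusion.* It follows that $\mathbb E\|U\|^2\asymp N\varepsilon^2$. But $\|U\|^2\le N\min(\Phi,\eta)^2$, so $\varepsilon\to0$. This proves $g=o(nD)$.

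We have $U=v-v^0$ with probability tending to one. So the squared entries of (first half of $v-v^0$) $-\ \tilde\ell$ have average $o_P(\varepsilon^2)$. Their unconditional joint law is invariant under time shifts and vertex permutations. Each given entry is therefore $o_P(\varepsilon)$.

Next, $\hat\lambda-\lambda=v^T\mathcal Ev^0/v^Tv^0$. Both $\mathbb E\|\mathcal Ev^0\|^2$ and $\operatorname{Var}(v^{0T}\mathcal Ev^0)$ are $O(ND)$, and $\|v-v^0\|=o_P(\sqrt N)$. Thus $\hat\lambda/\lambda=1+o_P(D^{-1/2})$. With (5), this proves (1).

Each $\xi_e$ enters $\tilde\ell_{ki}$ with a coefficient of size $O(1/D+\sqrt g/(nD))=o(\varepsilon)$, so Lindeberg's theorem applies. Finally, $\lambda/D\to\delta_1$ and $\max_i|u_i-Y_i/\sqrt{\delta_1}|\to0$ in probability. The law of large numbers then gives (2). ∎

### 5.6 Proof of Theorem 3

Write $v=(y,z)$, with blocks $y_k,z_l\in\mathbb R^n$. Fix $\delta>0$, on which constants may now depend. Call a time $k$ *heavy* if $\|y_k\|^2\ge\delta n$. By shift invariance, it suffices to show that with probability tending to one there are fewer than $\delta m$ heavy times.

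Divide $\mathbb Z_m$ into $J=\lceil20/\delta\rceil$ nearly equal arcs. If there are $\delta m$ heavy times, at least eight arcs contain $\delta m/2J$ of them each. Two of these arcs, $I$ and $I'$, are separated on both sides by at least two other arcs.

Choose $S_n\to0$ with $\mathbb P(S>S_n)\to0$. Fix a separated pair $I,I'$. Let $\mathcal B$ be the event that $S\le S_n$ and that each of $I,I'$ contains at least $\delta m/2J$ heavy times. We show that $\mathbb P(\mathcal B)\to0$.

Choose functions $f,\tilde f:\mathbb Z_m\to[0,1]$ with disjoint supports and Lipschitz constant $C/m$, equal to one within distance $m/4J$ of $I$ and of $I'$ respectively. We have $\sum_hK(h)|h|^2\le\gamma m^2/8$. On $\mathcal B$ all $\|A^{(q)}\|\le CD$, so (6) gives
$$(Vf)^T(\hat\lambda-\mathcal M)(Vf)\le CD\gamma N,\qquad cN\le\|Vf\|^2\le N,\tag{14}$$
and likewise for $\tilde f$. We claim that on $\mathcal B$ also
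$$\sum_{e:\,\xi_e=0}\min\{1,(Vf)^T\mathcal M_e(Vf)\}\ge c\,mn^2.\tag{15}$$

To prove (15), note that $v^T(\lambda-\mathcal M_0)v\le2DSN$. By (6) for $\mathcal M_0$, this implies
$$\sum_{k,l}K(l-k)\,r(y_k/u,z_l/u)\le CS_nN.$$
So the pairs $(k,l)$ with $r(y_k/u,z_l/u)>n\sqrt{S_n}$ have total $K$-weight $o(m)$. The pairs with $|k-l|>m/4J$ have weight $O(\gamma m)=o(m)$. The remaining pairs in which $k\in I$ is heavy therefore have weight at least $cm$.

For each such pair, $f_k=f_l=1$, and all but $o(n)$ entries of $y_k$ and $z_l$ exceed $c$. Each graph has at least $cn^2$ missing edges. Since $\sum_{k,l}w^q_{kl}=1$, concavity of $\min(1,\cdot)$ now gives (15).

Choose $\theta$ with
$$\max\{\gamma,(mnD)^{-1}\}\ll\theta\ll(mnD)^{-1/2}.$$
Let $\xi^0=\xi$. Obtain $\xi^{j+1}$ from $\xi^j$ by inserting each missing edge at times in the support of $f$, independently with probability $\theta\rho$. For fixed $j$, the Kullback–Leibler divergence of the law of $\xi^j$ from that of $\xi$ is $O(\theta^2mnD)=o(1)$. So $\mathbb P(\xi^j\in\mathcal B)=\mathbb P(\mathcal B)+o(1)$.

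Suppose $\xi^j\in\mathcal B$. Only edges at times in the support of $f$ contribute to (15), and $\theta\rho mn^2\to\infty$. By Chebyshev's inequality, with conditional probability $1-o(1)$ the next insertion raises the quadratic form at $Vf$ by at least $c\theta DN$. By (14) and $\gamma\ll\theta$, we then have
$$\hat\lambda(\xi^{j+1})\ge\hat\lambda(\xi^j)+c\theta D.$$

Suppose also that $\xi^{j'}\in\mathcal B$ for some $j'>j$. The inserted edges do not affect quadratic forms of vectors supported where $\tilde f>0$. Using the vector $V\tilde f$ of $\xi^{j'}$ as a test vector for $\xi^j$, we get from (14)
$$\hat\lambda(\xi^j)\ge\hat\lambda(\xi^{j'})-CD\gamma\ge\hat\lambda(\xi^{j+1})-CD\gamma.$$
The last two displays contradict each other. Hence the events $\{\xi^j\in\mathcal B\}$ have pairwise intersections of probability $o(1)$. It follows that $j\,\mathbb P(\mathcal B)\le1+o(1)$ for every fixed $j$, and so $\mathbb P(\mathcal B)\to0$. ∎

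### 5.7 Proof of Theorem 4

Here $M$ is symmetric. Decompose $H=M/(m\lambda)$ into blocks along $\mathbb R^m\otimes u_1$ and its orthogonal complement. Write its top eigenvector as $f\otimes u_1+f^\perp$, with $f\ge0$ and $\|f\|^2=m$. Put $\mu=\hat\lambda/\lambda$ and $Z=\operatorname{diag}(\zeta)$.

The following estimates hold with probability tending to one. We have $S\le C\sqrt{\log n/n}$ and
$$H_{11}=K+\tfrac12(ZK+KZ),\qquad\|H_{21}\|\le CS,\qquad\mu-H_{22}\succeq c.$$
Thus $\|f^\perp\|^2=o(m)$. The Schur complement of $\mu-H\succeq0$ is positive semidefinite, so $f$ is a top eigenvector of
$$H_{11}+H_{12}(\mu-H_{22})^{-1}H_{21}.$$

*The second term.* We evaluate it up to $o(n^{-4/3})=o(m^{-2})$ in norm. Replacing $\mu-H_{22}$ by $I-K\otimes P/\lambda$ costs $O(S^3)$. All but the top $d$ eigenvalues of $P$ are $O(1)$. For $r\le d$, Hoeffding's inequality gives $\max_q|u_r^TE^{(q)}u_1|\le C\sqrt{\log n}$. Hence, at a further cost of $O(n^{-2}\log n)$, the quadratic form of the second term is
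$$f\mapsto\sum_k\Big\|\sum_{q,l}w^q_{kl}f_l\,z_q\Big\|^2,\qquad z_q=E^{(q)}u_1/\lambda.$$

Apply (T3) to $\|(E^{(q)}\pm E^{(q')})u_1\|$ and polarize. Uniformly in $q,q'$,
$$z_q^Tz_{q'}=b\,\mathbf 1_{q=q'}+O(n^{-3/2}\log n),$$
where $b=O(1/n)$ does not depend on $q$. So the second term is $bQ+o(m^{-2})$, with $Q_{ll'}=\sum_{k,q}w_{kl}^qw_{kl'}^q$.

The matrix $Q$ is circulant, and $0\le Q\le K^2$ entrywise. It is therefore a multiple of $I$ minus a Laplacian bounded by $I-K^2\preceq2(I-K)$.

*The variational problem.* Put $\mathcal D(f)=m\,f^T(I-K)f$. For $\|f\|^2=m$,
$$m\,|f^TZ(I-K)f|\le m\max_k|\zeta_k|\sqrt{2\mathcal D(f)}=o(1)\sqrt{\mathcal D(f)}.$$
So $f$ maximizes, over $\|f\|^2=m$, a functional of the form
$$m\sum_k\zeta_kf_k^2-\mathcal D(f)+o(1)\,(1+\mathcal D(f)),\tag{16}$$
where the $o(1)$ is uniform in $f$.

The $\zeta_k$ are i.i.d., with variance $(\sigma^2+o(1))/n^2$ and fourth moment $O(n^{-4})$. By the invariance principle, $W_n(t)=m\sum_{1\le k\le mt}\zeta_k$ converges in law to $\alpha\sigma B$. By Skorokhod's theorem, we may assume that $W_n$ converges uniformly and that the $o(1)$ in (16) tends to zero, almost surely.

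Let $f_n$ be the periodic linear interpolation of $f$. The first term of (16) equals
$$W_n(1)f_n(1)^2-2\int_0^1W_nf_nf_n',$$
which is $O(1+\|f_n'\|_2)$. Also $\mathcal D(f)\ge K(1)\|f_n'\|_2^2$. Comparison with $f=\mathbf 1$ shows that $f_n$ is bounded in $H^1$. Along a subsequence it converges, weakly in $H^1$ and uniformly, to some $f_\infty\ge0$ with $\int f_\infty^2=1$. The first term of (16) converges along this subsequence.

For each fixed $j$, $m^2(1-\hat K(j))\to2\pi^2s^2j^2$. Fatou's lemma in Fourier space gives $\liminf\mathcal D(f)\ge\frac{s^2}2\int(f_\infty')^2$. For samples of a fixed trigonometric polynomial, (16) converges to (3). Such polynomials are dense in the periodic space $H^1$, so $f_\infty$ maximizes (3). Hence $f_\infty=\psi_\alpha$.

This proves the first assertion. The assertion about one entry follows from invariance under time shifts and vertex permutations. ∎

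### 5.8 Proofs of Proposition 1 and Theorem 5

*Proof of Proposition 1.* By (T2), $\|M/m-K\otimes\rho XX^T\|=o_P(D)$. So the singular values of $M/(mD)$ are uniformly within $o_P(1)$ of the numbers $|\hat K(j)|\delta_r$, padded with zeros.

If $\limsup\kappa_*<\delta_d/\delta_1$, the top $d$ of these have $j=0$ and are separated from the rest. The Davis–Kahan theorem applied to $MM^T$ gives the relation.

If $\liminf\kappa_*>\delta_d/\delta_1$, the sum of the top $d$ exceeds $\operatorname{tr}\Delta$ by a fixed amount. The Frobenius norms of the two matrices then differ by an amount of order $\sqrt{mD}$.

Finally, $1-\hat K(j)\le j^2(1-\hat K(1))$. Under the last hypothesis, any fixed number of leading singular values of $M/(mD)$ therefore tend to $\delta_1$. On the complement of $\mathbb R^m\otimes x$, the matrix $K\otimes\rho XX^T/D$ has norm bounded away from $\delta_1$. The last assertion follows. ∎

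*Proof of Theorem 5.* Lemma 2, and Section 5.4 up to the bound on $\|v-\bar v\|_\infty$, use only (P1)–(P3), the constant-modulus eigenbasis of $L_*$, and $D\Gamma^2\le C\varepsilon^2$. They allow $\mathcal M$ to contain a deterministic nonnegative summand. We check these inputs in each case and then identify $\bar v$.

(a) Let $\mathcal M$ be the supra-adjacency matrix, with $N=mn$, $v^0=\mathbf 1_m\otimes u$ and the same $S$. Take
$$L_*=D\,I_m\otimes(I-\mathbf 1\mathbf 1^T/n)+\omega(I-K)\otimes I_n.$$
Characters diagonalize $L_*$, and $\Gamma^2\le D^{-2}+g/(n\omega^2)$. Properties (P1) and (P2) hold as before, and (P3) follows from its earlier proof with $y=z$.

Shift invariance gives $\bar v=\mathbf 1_m\otimes y$. Averaging the eigenvalue equation over time gives $(\hat\lambda-\omega)y_i=(1+O(\tau))(Py)_i$, where $|\hat\lambda-\omega-\lambda|\le DS$. Now (4) completes the proof of (12).

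(b) Take $\mathcal M=K/\theta+\operatorname{diag}(\xi)$, $N=m$, $v^0=\mathbf 1$, $D=\rho=1$, $S\equiv0$ and $L_*=(I-K)/\theta$. Then (P1)–(P3) are immediate, and we may take $\varepsilon^2=\Gamma^2=\theta^2g$. Lemma 2(b) needed a large $D$ only to control changes in $S$, so it still applies. Shift invariance makes $\bar v$ constant, and $\|v\|^2=m$ then gives (12). ∎

## 6 Future work

For general weights, a factor $\log(mn)$ separates our sufficient and necessary conditions for uniform consistency. The criterion for the usual CLT has no such gap. We have identified the critical limit only for dense graphs and short-range weights. For $3/2<\beta\le2$ we expect a fractional Anderson Hamiltonian that requires renormalization.

Our proofs use invariance under time shifts and conditional independence of the graphs. They do not cover series with endpoints, moving latent positions, or the edge-correlated graphs of [1, 3]. They also use positivity, so the signed matrices of [9] need a different argument when the number of views grows.
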